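\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Null}{Null}
\begin{document}
\title{Short Proofs of Eigenvalue Bounds for Regularized Interior Point Systems in Linear and Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}\\
In this paper, we give short proofs of the two theorems behind the non-diagonal regularization of Pougkakiotis and Gondzio. The first bounds the change that a dual regularization causes in the large eigenvalues of the Newton system. We prove it by rescaling the dual coordinates and completing a square. The argument needs neither derivatives nor eigenvector estimates, covers multiple eigenvalues, and gives a smaller bound under a weaker hypothesis. The second theorem locates the spectrum of the regularized matrix. We obtain the inertia and all four bounds from one comparison with matrices whose diagonal blocks are scalar. Two side assertions of that theorem are false in general, and we determine exactly when they hold. Both arguments extend to convex quadratic programming.

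\section{Introduction}

In this paper, we study the effect of regularization on the linear systems solved by Interior Point Methods (IPMs). These systems are symmetric and indefinite. Their conditioning deteriorates near a solution, and dependent constraints make them singular. A standard remedy is to modify the two diagonal blocks so that the matrix becomes quasi-definite (see \cite{AG,FO}).

In \cite{PG}, Pougkakiotis and Gondzio proposed a non-diagonal regularization that is tuned to the problem data. They justify it by proving two theorems. Their Theorem 2.1, on which the tuning rule is based, limits the movement of the large eigenvalues. Their Theorem 3.1 bounds the spectrum of the regularized matrix. Either may be regarded as the main theorem, so we treat both, under the same numbers.

The proof of the first theorem follows Nakatsukasa \cite{N}. One differentiates an eigenvalue along the segment joining the two matrices, bounds a block of its eigenvector uniformly along the segment, and integrates. In \cite{PG} this takes four lemmas and assumes simple eigenvalues. Multiple eigenvalues require the further perturbation theory in the appendix of \cite{N}. For refined bounds of this type, see \cite{CTW,LVP,WLP}. A different technique was used by Mathias \cite{M} and by Li and Li \cite{LL} for perturbations of the off-diagonal blocks. There, the shifted matrix is reduced by congruence to a Schur complement, which is then estimated.

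The proof of the second theorem uses the energy estimates of Rusten and Winther \cite{RW} and Silvester and Wathen \cite{SW}, which were applied to IPMs in \cite{FO,GMO}. The inertia is found first, and each of the four bounds is then extracted from the eigenvector equations by its own calculation. For double saddle-point matrices, Bradley and Greif \cite{BG} read the two outer bounds from a small matrix of scalars, and they use monotonicity of eigenvalues to discard a semi-definite block. The inertia and the inner bounds still receive separate arguments.

Our approach is to compare quadratic forms. For the first theorem, we subtract two shifted forms after a diagonal rescaling, and find that the difference is at most minus a square. The idea of applying a congruence to the shifted matrix comes from \cite{M,LL}, but our scaling avoids the block elimination and the count of inertia. For the second theorem, we replace both diagonal blocks by multiples of the identity. Computing the resulting spectrum from the singular values is classical (see, for example, \cite{S}). Apart from the singular value decomposition, the only result that we quote is the min-max principle. We are not aware of an earlier account of either proof. The sharper constant in Theorem \ref{thm:pert} is a by-product, which we have not compared with \cite{CTW,LVP,WLP} and for which we claim no priority.

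Section \ref{sec:reg} fixes the notation, recalls the regularization and proves the perturbation bounds, for linear and then for quadratic programming. Section \ref{sec:spec} does the same for the spectral bounds, and Section \ref{sec:conc} contains our conclusions.

\section{Primal-Dual Regularization}\label{sec:reg}

\subsection{Notation}

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm that it induces, $\|\cdot\|_\infty$ for the largest absolute row sum, and $(u,p)$ for the column vector with blocks $u$ and $p$. The diagonal part of a square matrix $B$ is $\diag(B)$, and $\off(B)=B-\diag(B)$. For symmetric matrices, $B\preceq B'$ ($B\prec B'$) means that $B'-B$ is positive semi-definite (definite), and $\lambda_i(B)$ is the $i$-th smallest eigenvalue, counted with multiplicity.

We use the Courant--Fischer min-max principle \cite[Section 4.2]{HJ} in the form:
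\begin{equation}\label{eq:minmax}
\lambda_i(B)\le\beta\iff v^T(B-\beta I)v\le 0\ \text{ on some subspace of dimension } i.
\end{equation}
An immediate consequence is:
\begin{equation}\label{eq:mono}
B\preceq B'\ \Longrightarrow\ \lambda_i(B)\le\lambda_i(B')\ \text{ for all } i.
\end{equation}

\subsection{Problem Formulation and the Newton System}

Let $A\in\mathbb{R}^{m\times n}$, with $m\le n$, and let $Q\succeq0$. The problem to be solved is:
\[
\min_x\ \big(c^Tx+\tfrac12x^TQx\big),\quad\text{s.t. } Ax=b,\ x\ge0.
\]
Given a primal iterate $x>0$ and dual slacks $z>0$, let $\Theta$ be the diagonal matrix with entries $x_j/z_j$. A regularized IPM finds its Newton direction from the augmented system, whose matrix is:
\begin{equation}\label{eq:aug}
\begin{bmatrix}-(Q+\Theta^{-1}+R_p)&A^T\\A&R_d\end{bmatrix}.
\end{equation}

\subsection{The Regularization Matrices}

To construct $R_p$ and $R_d$, the method of \cite{PG} splits the column indices into a set $\mathcal{N}$, on which $\Theta_{jj}$ is small, and its complement $\mathcal{B}$. Subscripts denote the corresponding sub-matrices. The rule for choosing $\mathcal{N}$ plays no role in the proofs.

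\subsubsection{Linear Programming}

Here $Q=R_p=0$, and:
\begin{equation}\label{eq:Rd}
R_d=\delta_dI-\off(W_d),\qquad W_d=A_{\mathcal N}\Theta_{\mathcal N}A_{\mathcal N}^T,\qquad
\delta_d=\|\Theta_{\mathcal N}\|\,\|A_{\mathcal N}A_{\mathcal N}^T\|_\infty.
\end{equation}
The perturbation theorem concerns the uniform part $\delta_dI$ of $R_d$. It holds for any $\delta_d\ge0$. Let:
\[
M=\begin{bmatrix}-\Theta^{-1}&A^T\\A&0\end{bmatrix},\qquad
E=\begin{bmatrix}0&0\\0&\delta_dI\end{bmatrix}.
\]

\begin{theorem}\label{thm:pert}
Put $\lambda_i=\lambda_i(M)$ and $\tilde\lambda_i=\lambda_i(M+E)$. If $|\lambda_i|>\delta_d$, then:
\begin{equation}\label{eq:pert}
0\le\tilde\lambda_i-\lambda_i\le\frac{\delta_d\|A\|^2}{|\lambda_i|(|\lambda_i|-\delta_d)+\|A\|^2}.
\end{equation}
In particular, if $|\lambda_i|>2\|E\|$, we have the bound of \textnormal{\cite[Theorem 2.1]{PG}}:
\begin{equation}\label{eq:pertPG}
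|\lambda_i-\tilde\lambda_i|\le\|E\|\,\frac{\|A\|^2}{(|\lambda_i|-2\|E\|)^2+\|A\|^2}.
\end{equation}
\end{theorem}

\textbf{Proof} The lower bound is (\ref{eq:mono}). For the upper bound, write $\lambda=\lambda_i$ and set:
\[
g=|\lambda|(|\lambda|-\delta_d),\qquad t=\frac{\delta_d}{g+\|A\|^2},\qquad
\beta=\lambda+t\|A\|^2,\qquad \nu=\beta-\delta_d=\lambda-tg.
\]
We must show that $\tilde\lambda_i\le\beta$. Since $0\le tg\le\delta_d$, we have $\lambda\nu\ge g>0$. Hence
\[
v=(u,\nu p)\ \longmapsto\ \tilde v=(u,\lambda p),\qquad u\in\mathbb{R}^n,\ p\in\mathbb{R}^m,
\]
is a linear bijection of $\mathbb{R}^{n+m}$. Expanding, we get:
\begin{align*}
v^T(M-\lambda I)v&=-u^T\Theta^{-1}u-\lambda\|u\|^2+2\nu\,p^TAu-\lambda\nu^2\|p\|^2,\\
\tilde v^T(M+E-\beta I)\tilde v&=-u^T\Theta^{-1}u-\beta\|u\|^2+2\lambda\,p^TAu-\lambda^2\nu\|p\|^2.
\end{align*}
The second line minus the first equals:
\[
-t\big(\|A\|^2\|u\|^2-2g\,p^TAu+g\lambda\nu\|p\|^2\big)\ \le\ -t\,\|Au-gp\|^2\ \le\ 0.
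\]
By (\ref{eq:minmax}), the first form is non-positive on a subspace of dimension $i$. The second form is therefore non-positive on the image of that subspace, and (\ref{eq:minmax}) gives $\tilde\lambda_i\le\beta$. Finally, (\ref{eq:pertPG}) follows because $\|E\|=\delta_d$ and $g\ge(|\lambda|-2\delta_d)^2$ when $|\lambda|>2\delta_d$. \qed

Notice that the proof uses only the two matrices $M$ and $M+E$. No eigenvalue is followed along a path, which is why multiplicities need no attention.

\subsubsection{Quadratic Programming}\label{sec:QPreg}

For this class, put $\delta_{p\mathcal N}=\|Q_{\mathcal N}\|_\infty$ and $\bar Q_{\mathcal N}=\Theta_{\mathcal N}^{-1}+\diag(Q_{\mathcal N})+\delta_{p\mathcal N}I$, and let:
\begin{align*}
W_p&=Q_{\mathcal{BN}}\bar Q_{\mathcal N}^{-1}Q_{\mathcal{BN}}^T,&
\delta_{p\mathcal B}&=\|\bar Q_{\mathcal N}^{-1}\|\,\|Q_{\mathcal{BN}}Q_{\mathcal{BN}}^T\|_\infty,\\
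W_d&=A_{\mathcal N}\bar Q_{\mathcal N}^{-1}A_{\mathcal N}^T,&
\delta_d&=\|\bar Q_{\mathcal N}^{-1}\|\,\|A_{\mathcal N}A_{\mathcal N}^T\|_\infty.
\end{align*}
Then $R_d=\delta_dI-\off(W_d)$, while $R_p$ is block-diagonal with blocks $\delta_{p\mathcal N}I-\off(Q_{\mathcal N})$ and $\delta_{p\mathcal B}I+\off(W_p)$.

Both diagonal blocks of the system are now perturbed. The corresponding bound is stated in \cite[Section 2.4.2]{PG} without proof. It follows from the calculation above, once $\lambda$ and $\nu$ are replaced by commuting matrices.

\begin{lemma}\label{lem:block}
Let $B=\left[\begin{smallmatrix}F&C^T\\C&G\end{smallmatrix}\right]$ be symmetric, and obtain $\tilde B$ by adding to $G$ a symmetric matrix $\Delta$ with $\|\Delta\|\le\delta$. If every eigenvalue of $G$ is at distance at least $\gamma>\delta$ from $\lambda_i(B)$, then:
\[
|\lambda_i(\tilde B)-\lambda_i(B)|\le\frac{\delta\|C\|^2}{\gamma(\gamma-\delta)+\|C\|^2}.
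\]
\end{lemma}

\textbf{Proof} Negating $B$ and $\tilde B$ reverses the order of their eigenvalues and preserves the hypotheses. So it suffices to bound $\lambda_i(\tilde B)$ from above, and by (\ref{eq:mono}) we may take $\Delta=\delta I$. Put $\lambda=\lambda_i(B)$, $g=\gamma(\gamma-\delta)$, $t=\delta/(g+\|C\|^2)$, $\beta=\lambda+t\|C\|^2$, and:
\[
L=\lambda I-G,\qquad P=(\beta-\delta)I-G=L-tgI.
\]
These matrices commute. The eigenvalues of $LP$ have the form $\ell(\ell-tg)$ with $|\ell|\ge\gamma$, so $LP\succeq gI$. Thus $v=(u,Pp)\mapsto\tilde v=(u,Lp)$ is a linear bijection, and:
\begin{align*}
\tilde v^T(\tilde B-\beta I)\tilde v-v^T(B-\lambda I)v
&=-t\big(\|C\|^2\|u\|^2-2g\,p^TCu+g\,p^TLPp\big)\\
&\le-t\,\|Cu-gp\|^2\le0.
\end{align*}
As before, (\ref{eq:minmax}) gives $\lambda_i(\tilde B)\le\beta$. \qed

\begin{theorem}\label{thm:pertQP}
Let $\Delta_p$ be symmetric, $\rho=\|\Delta_p\|$, $\delta_d\ge0$, and:
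\[
M=\begin{bmatrix}-Q-\Theta^{-1}&A^T\\A&0\end{bmatrix},\qquad
E=\begin{bmatrix}\Delta_p&0\\0&\delta_dI\end{bmatrix}.
\]
Let $\zeta_i$ be the distance from $\lambda_i=\lambda_i(M)$ to the spectrum of $-Q-\Theta^{-1}$. If $|\lambda_i|>\delta_d$ and $\zeta_i>\rho+\delta_d$, then:
\[
|\lambda_i(M+E)-\lambda_i|\le
\frac{\delta_d\|A\|^2}{|\lambda_i|(|\lambda_i|-\delta_d)+\|A\|^2}
+\frac{\rho\|A\|^2}{(\zeta_i-\delta_d)(\zeta_i-\delta_d-\rho)+\|A\|^2}.
\]
\end{theorem}

\textbf{Proof} Add $\delta_dI$ first. By Lemma \ref{lem:block} with $\gamma=|\lambda_i|$, the $i$-th eigenvalue moves by at most the first term, which is at most $\delta_d$. Then add $\Delta_p$, and apply the lemma with the two blocks interchanged and $\gamma=\zeta_i-\delta_d$. \qed

The statement in \cite{PG} assumes $|\lambda_i|>\delta_d+\|E\|$ and $\zeta_i>\rho+\|E\|$. In place of the two products in our denominators, it has $(|\lambda_i|-\delta_d-\|E\|)^2$ and $(\zeta_i-\rho-\|E\|)^2$. Since $\|E\|\ge\delta_d$, it is implied by Theorem \ref{thm:pertQP}.

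\section{Spectral Analysis}\label{sec:spec}

We now turn to the matrix (\ref{eq:aug}), with the off-diagonal terms of the regularization included. We assume that $\delta_d>0$. Otherwise $R_d=0$, whereas the analysis of \cite{PG} requires $R_d\succ0$.

\subsection{Linear Programming}

The following lemma contains all that we need to know about the regularization matrices.

\begin{lemma}\label{lem:off}
If $0\preceq W\preceq\delta I$, then $0\preceq\delta I\pm\off(W)\preceq2\delta I$. If also $\delta>0$, then $\delta I-\off(W)\succ0$.
\end{lemma}

\textbf{Proof} Both $W$ and $\diag(W)$ lie between $0$ and $\delta I$, so their difference lies between $-\delta I$ and $\delta I$. For the second claim, suppose that $p^T(\delta I-W)p+p^T\diag(W)p=0$. Then both terms vanish. The second forces $p_j=0$ whenever $W_{jj}>0$, and the other columns of $W\succeq0$ are zero. Hence $Wp=0$, and the first term gives $p=0$. \qed

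For any matrix $C$ and any $D\succeq0$, we have:
\begin{equation}\label{eq:W}
0\preceq CDC^T\preceq\|D\|\,CC^T\preceq\|D\|\,\|CC^T\|_\infty I,
\end{equation}
because no eigenvalue exceeds an induced norm. So the lemma applies to (\ref{eq:Rd}), and $0\prec R_d\preceq2\delta_dI$.

We state the spectral theorem for general blocks, so that one proof serves for all the systems considered in \cite{PG}. Define:
\[
f_\pm(h,r,\sigma)=\tfrac12\Big(r-h\pm\sqrt{(h+r)^2+4\sigma^2}\Big),
\quad\text{the eigenvalues of }\begin{bmatrix}-h&\sigma\\\sigma&r\end{bmatrix}.
\]

\begin{theorem}\label{thm:spec}
Let $C\in\mathbb{R}^{m\times k}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>\min\{m,k\}$. Let $H\succ0$ and $0\prec R\preceq\bar rI$. Then the matrix
\[
K=\begin{bmatrix}-H&C^T\\C&R\end{bmatrix}
\]
has eigenvalues $\mu_{-k}\le\dots\le\mu_{-1}<0<\mu_1\le\dots\le\mu_m$, and:
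\begin{align*}
\mu_{-k}&\ge f_-\big(\lambda_{\max}(H),\lambda_{\min}(R),\sigma_1\big),&
\mu_{-1}&\le-\lambda_{\min}(H),\\
\mu_1&\ge f_+\big(\lambda_{\max}(H),\lambda_{\min}(R),\sigma_m\big),&
\mu_m&\le f_+(0,\bar r,\sigma_1).
\end{align*}
\end{theorem}

\textbf{Proof} For $h,r\ge0$, let $K(h,r)$ be the matrix $K$ with $H,R$ replaced by $hI,rI$. By the singular value decomposition of $C$, it is orthogonally similar to the direct sum of the blocks $\left[\begin{smallmatrix}-h&\sigma_j\\\sigma_j&r\end{smallmatrix}\right]$, $j\le\min\{m,k\}$, and of $-hI_{k-m}$ or $rI_{m-k}$. As $\sigma$ grows from $0$, $f_-$ decreases from $-h$ and $f_+$ increases from $r$. So the eigenvalues of $K(h,r)$, in increasing order, are:
\begin{equation}\label{eq:list}
\underbrace{f_-(h,r,\sigma_1),\ \dots,\ f_-(h,r,\sigma_k)}_{\le\,-h},\quad
\underbrace{f_+(h,r,\sigma_m),\ \dots,\ f_+(h,r,\sigma_1)}_{\ge\,r}.
\end{equation}
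Comparing diagonal blocks, we have:
\begin{equation}\label{eq:chain}
K\big(\lambda_{\max}(H),\lambda_{\min}(R)\big)\preceq K\preceq K\big(\lambda_{\min}(H),\bar r\big)\preceq K(0,\bar r).
\end{equation}
Now apply (\ref{eq:mono}). The eigenvalues in positions $1$ and $k+1$ of the first matrix give the two lower bounds. Position $k$ of the third matrix and position $k+m$ of the fourth give the two upper bounds. In particular, $\lambda_k(K)\le-\lambda_{\min}(H)<0<\lambda_{\min}(R)\le\lambda_{k+1}(K)$, which settles the signs. \qed

Taking $H=\Theta^{-1}$, $C=A$, $R=R_d$ and $\bar r=2\delta_d$ gives the inertia and the four bounds of \cite[Theorem 3.1]{PG}, apart from a strict sign discussed below. Eliminating the variables in $\mathcal N$ leaves the partially reduced system, which has $H=\Theta_{\mathcal B}^{-1}$, $C=A_{\mathcal B}$ and $R=D^*=\diag(W_d)+\delta_dI$. With $\bar r=\max_jD^*_{jj}$, we get the bounds of \cite[Theorem 3.2]{PG}. The symbol $\sigma_{\min}$ used there has to be read as $\sigma_m$, which is zero when $|\mathcal B|<m$. Observe also that (\ref{eq:list}) and (\ref{eq:chain}) bound every eigenvalue of $K$ from both sides.

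\paragraph*{Strictness and rank deficient matrices}
$\ $\\
Two further assertions are made in \cite[Theorem 3.1]{PG}. One is that the bound on $\mu_{-1}$ is strict. The other is that $\{0\}\times\Null(A^T)$ is the eigenspace of $m-\rank(A)$ eigenvalues that come from $R_d$ alone. Neither holds in general. For any $0<\theta<1$, take $\mathcal N=\{1\}$ and:
\[
A=\begin{bmatrix}1&1&1\\2&2&2\end{bmatrix},\qquad
\Theta=\begin{bmatrix}\theta&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad\text{so that}\quad
R_d=\theta\begin{bmatrix}6&-2\\-2&6\end{bmatrix}.
\]
Then $(0,1,-1,0,0)$ is an eigenvector of (\ref{eq:aug}) for the eigenvalue $-1=-\lambda_{\min}(\Theta^{-1})$, so the bound is attained. Moreover, $\Null(A^T)$ is spanned by $(2,-1)$, which $R_d$ maps to $\theta(14,-10)$. Hence $\{0\}\times\Null(A^T)$ contains no eigenvector. The next theorem gives the exact conditions for the two assertions.

\begin{theorem}\label{thm:side}
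In the setting of Theorem \ref{thm:spec}, let $h=\lambda_{\min}(H)$ and $d=m-\rank(C)$.
\begin{enumerate}
\item We have $\mu_{-1}<-h$ if and only if no $u\ne0$ satisfies both $Hu=hu$ and $Cu=0$.
\item The $d$-dimensional space $\{0\}\times\Null(C^T)$ is spanned by eigenvectors of $K$ if and only if $R$ maps $\Null(C^T)$ into itself, as it does when $R$ is a multiple of $I$. The corresponding eigenvalues are then those of $R$ on $\Null(C^T)$.
\item In all cases, $\lambda_{\min}(R)\le\mu_j\le\lambda_{\max}(R)$ for $j=1,\dots,d$.
\end{enumerate}
\end{theorem}

\textbf{Proof} If such a $u$ exists, then $(u,0)$ is an eigenvector for $-h$, so $\mu_{-1}=-h$. Conversely, let $(u,p)\ne0$ be a null vector of $K+hI$. Taking the inner product of $(K+hI)(u,p)=0$ with $(-u,p)$ gives $u^T(H-hI)u+p^T(R+hI)p=0$. Hence $p=0$, and the two block equations read $Hu=hu$ and $Cu=0$. The second claim holds because the symmetric matrix $K$ maps $(0,p)$ to $(C^Tp,Rp)$. The third follows from (\ref{eq:list}) and (\ref{eq:chain}) with $\bar r=\lambda_{\max}(R)$, since $\sigma_{m+1-j}=0$ for $j\le d$. \qed

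\subsection{Quadratic Programming}

It remains to check the hypotheses of Theorem \ref{thm:spec} for the matrices of sub-section \ref{sec:QPreg}. We have $0\preceq Q_{\mathcal N}\preceq\delta_{p\mathcal N}I$ and, by (\ref{eq:W}), $0\preceq W_p\preceq\delta_{p\mathcal B}I$ and $0\preceq W_d\preceq\delta_dI$. Lemma \ref{lem:off} yields $R_p\succeq0$ and $0\prec R_d\preceq2\delta_dI$. Thus the theorem applies to (\ref{eq:aug}) with:
\[
H=Q+\Theta^{-1}+R_p,\qquad C=A,\qquad R=R_d,\qquad\bar r=2\delta_d.
\]
After the variables in $\mathcal N$ are eliminated, the blocks become:
\begin{gather*}
H=Q_{\mathcal B}+\Theta_{\mathcal B}^{-1}+\big(\delta_{p\mathcal B}I-\diag(W_p)\big)\succ0,\\
C=A_{\mathcal B}-A_{\mathcal N}\bar Q_{\mathcal N}^{-1}Q_{\mathcal{BN}}^T,\qquad
R=D^*=\diag(W_d)+\delta_dI\succ0,
\end{gather*}
and the theorem applies with $\bar r=\max_jD^*_{jj}$. These two choices give the inertia and the bounds of \cite[Theorems 3.3 and 3.4]{PG}. Strictness and rank deficiency are again governed by Theorem \ref{thm:side}.

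\section{Conclusions}\label{sec:conc}

In this paper, we have obtained both theorems of Pougkakiotis and Gondzio directly from the min-max principle. For the perturbation bound, one rescaling and one completed square replace the differentiation, the eigenvector estimates and the integration. The result holds for $|\lambda_i|>\|E\|$ instead of $|\lambda_i|>2\|E\|$, and for eigenvalues of any multiplicity. For the spectral bounds, one chain of matrix inequalities replaces the inertia argument and four energy estimates. The only parts of the original theorems that we do not recover as printed are the two assertions refuted in Section \ref{sec:spec}, for which we have given necessary and sufficient conditions.

\end{document}
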